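# Massively Parallel k-Center Clustering with Outliers: Optimal Factor, Almost Optimal Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-center problem with outliers is a basic model for clustering noisy data. It asks for $k$ centers that cover all but $z$ of $n$ points within the smallest possible radius. The optimal sequential approximation factor is 2. In the massively parallel computation (MPC) model, this factor was known to be attainable in general metrics only without outliers. With outliers, a factor of 13 is known and a factor of 4 has been announced.

We give a constant-round MPC algorithm with factor exactly 2 in any metric space, using no extra centers and no extra outliers. On $m$ machines, its local memory is $O(n/m+n^{\delta}(z/\sqrt m+k^{O(1)}))$ for any constant $\delta>0$, so no machine needs room for the outliers. Unconditional lower bounds show that the term $z/\sqrt m$ is necessary for any finite factor, and that any factor below 2 requires memory $\Omega(n/\sqrt m)$. The algorithm rests on a dichotomy for threshold graphs that lets sampling meet an exact coverage target. It also yields a sequential 2-approximation in $\tilde O(nk+z^2+k^{O(1)})$ time, and a constant-round 3-approximation for k-supplier with outliers.

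**KEYWORDS:** k-center clustering, outliers, threshold graphs, massively parallel algorithms.

## 1 INTRODUCTION

Given a set $V$ of $n$ points in a metric space and integers $k\ge1$ and $z\ge0$, the *k-center problem with outliers* asks for at most $k$ centers in $V$ and the smallest radius $r$ such that all but at most $z$ points are within distance $r$ of a center. The case $z=0$ is ordinary k-center, whose optimum can be dictated by one noisy point.

No polynomial-time algorithm has a factor below 2 unless P = NP, even for $z=0$ [14]. Without outliers, a greedy algorithm attains this factor [8]. With outliers, it was attained three decades later, by rounding a linear program over all pairs of points [4, 13].

We study the problem in the MPC model [16]. The points are spread over $m$ machines, which alternate between polynomial-time local computation and rounds of communication. The local memory of a machine also bounds what it may send or receive in a round. Haqi and Zarrabi-Zadeh [12] showed that constant-round MPC algorithms essentially match the sequential factors for k-center, k-diversity, and k-supplier. We ask whether this remains true for noisy data, where there may be more outliers than any machine can store.

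### 1.1 Our Contribution

Let $\kappa=\min\{k(z+1),\,k^{20}\}$, and let $\delta>0$ be any constant. Our algorithms are randomized, and they respect both $k$ and $z$ exactly.

- We give a constant-round MPC 2-approximation for k-center with outliers in any metric space, with local memory $O(n/m+n^\delta(z/\sqrt m+\kappa))$ (Theorem 6). The algorithm of [18] has factor 13 and memory $O(n/m+m(k+z))$.
- We show that in constant rounds, any finite factor needs memory $\Omega(z/\sqrt m)$, and any factor below 2 needs memory $\Omega(n/\sqrt m)$ (Corollary 19). For $2\le k\le n^{o(1)}$, this determines the memory needed up to a factor $n^{\delta}$, for all $m$ and all $z\le n-2k$.
- We give a sequential 2-approximation running in $\tilde O(nk+z^2+k^{O(1)})$ time (Theorem 15). The first two terms are necessary for any finite factor.
- We obtain the optimal factor 3 for k-supplier with outliers in constant rounds (Theorem 16).

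The main tool of [12] is a bounded maximal independent set (MIS) in a threshold graph. Without outliers, *every* MIS at the right threshold is a solution. With outliers, one must decide what to leave uncovered. Sampling can guide this decision only approximately, while a solution that misses one point too many may have an arbitrarily large radius.

We resolve this by a dichotomy. If even one inlier is adjacent to many outliers, then some solution covers noticeably *more* points than required, and this surplus pays for the sampling error. If no inlier is adjacent to many outliers, then a sampled independent set separates inliers from outliers almost perfectly. We can then either finish by exact counting, or identify centers that are safe to keep and that cover most of the target.

The dependence on $k$ is the limitation of our result. We have not optimized the exponent 20, and we do not obtain optimal memory when $k$ and $z$ are both large powers of $n$.

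### 1.2 Related Work

Gonzalez [8] and Hochbaum and Shmoys [14] gave 2-approximations for k-center, the latter through threshold graphs. Charikar et al. [5] introduced outliers and obtained factor 3. Chakrabarty et al. [4] and Harris et al. [13] improved this to 2.

For MPC without outliers, Malkomes et al. [18] obtained factor 4, Im and Moseley [15] announced a sampling algorithm with factor 2, and Haqi and Zarrabi-Zadeh [12] obtained $2+\varepsilon$ with memory $\tilde O(n/m+mk)$. With outliers, the factor in [18] is 13, and the brief announcement [15] states a factor of 4.

Guha et al. [10] obtained a constant factor with $\tilde O(mk+z)$ total communication. Guo and Li [11] removed the dependence on $z$, with factor $24(1+\varepsilon)$ and $(1+\varepsilon)z$ outliers. In doubling metrics, Ceccarello et al. [3] and de Berg et al. [6] constructed nearly lossless coresets, whose size is at least $z$ and exponential in the dimension.

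We use several known ideas. Our search over threshold graphs follows [12, 14], and estimating neighborhoods from a shared sample follows [12]. The process in Section 2.2 is the Pivot algorithm of Ailon et al. [1]. Our thinning step combines sample-and-prune [15, 17] with the observation, used by Ding et al. [7], that a random point of a large uncovered set is probably an inlier.

## 2 PRELIMINARIES

There are $m\le n^{O(1)}$ machines, each initially holding $O(\lceil n/m\rceil)$ points. A point occupies $O(1)$ words of $O(\log n)$ bits. The metric $d$ is accessed only through an oracle, which a machine can call on any two points that it stores. Distances fit in $O(1)$ words, so they come from a known ordered set $\mathcal D$ of $n^{O(1)}$ integers or floating-point numbers. We assume that $z<n$ and that $n$ is sufficiently large. "W.h.p." means with probability at least $1-1/n$.

Throughout, $\rho$ is an integer with $c\log n\le\rho\le n$, for a large constant $c$. In the MPC algorithms, $\rho=\lceil n^{\delta/30}\rceil$, where we may assume $\delta\le1$. Sorting and prefix sums then take $O(1)$ rounds [9]. So does broadcasting, gathering, or aggregating $b$ words along a $\rho$-ary tree, using $O(\rho b)$ words per machine.

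### 2.1 Covers

The *threshold graph* $G_\tau$ joins two points when their distance is at most $\tau$. In any graph, $N[v]$ is the closed neighborhood of $v$, and $N[S]=\bigcup_{v\in S}N[v]$. We call $|N[v]|$ the *degree* of $v$.

**Definition 1.** *An instance $(G,k,T)$ consists of a graph on a vertex set $U$, a budget $k$, and an integer target $T$. A* cover *is a set $S\subseteq U$ with $|S|\le k$ and $|N[S]|\ge T$. The instance is* feasible *if some $k$ cliques together contain at least $T$ vertices.*

We write $z=|U|-T$. A feasible instance with $T\ge1$ has a *witness*: disjoint, possibly empty cliques $C_1,\dots,C_k$ of total size exactly $T$. Their union $I$ is the set of *inliers*, and $Z=U\setminus I$ is the set of *outliers*. The witness is used only in the analysis.

For $Q\subseteq U$, the *residual instance* is $(G-N[Q],\ k-|Q|,\ T-|N[Q]|)$. It has the same value of $z$. Adding $Q$ to any of its covers gives a cover of the original instance.

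**Lemma 2.** *If $Q$ is an independent set of inliers, then the residual instance is feasible, and its target is at most $|I\setminus N[Q]|$.*

*Proof.* The vertices of $Q$ lie in distinct cliques $C_i$, and $N[Q]$ contains these cliques. Hence $I\setminus N[Q]$ is a union of $k-|Q|$ cliques. It has at least $T-|N[Q]|$ vertices. ∎

### 2.2 Pivot Algorithm

**Algorithm 1** Pivot$(G,j)$

1. Let $R$ be the vertex set of $G$.
2. While $R\neq\emptyset$, choose a *pivot* $v\in R$ uniformly at random, and remove its *cell* $N[v]\cap R$ from $R$.
3. Return the pivots of the $j$ largest cells, or all pivots if there are fewer than $j$.

**Lemma 3.** *Let $G$ have $N$ vertices, and let $I$ be a union of $j$ cliques. With probability at least $1/(N+1)$, the output $S$ of Pivot$(G,j)$ satisfies $|N[S]|\ge|I|$.*

*Proof.* The pivots are independent, so at most $j$ of them lie in $I$. Let $W$ be the total size of their cells. Then $|N[S]|\ge W$.

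A pivot in $I$ contributes to $W-|I|$ its number of neighbors in $R\setminus I$. A pivot outside $I$ contributes minus its number of neighbors in $R\cap I$. Summed over all possible pivots in $R$, these contributions cancel, since each edge between $R\cap I$ and $R\setminus I$ is counted once with each sign. Thus $E[W]=|I|$.

Let $\pi=\Pr[W\ge|I|]$. Since $W\le N$ is an integer, $|I|\le(1-\pi)(|I|-1)+\pi N$. This gives $\pi\ge1/(N+1)$. ∎

Let Best$(G,j)$ be the best output of $\rho(N+1)$ independent runs. It satisfies the inequality of Lemma 3 with probability at least $1-1/\rho$, and needs $O(N)$ words and $(N\rho)^{O(1)}$ time. We apply it only to small graphs.

### 2.3 Greedy Selection from a Sample

Fix a witness and an order on $I$, and sample each inlier independently with probability $p$. The *scan* visits the inliers in order and selects each one that is sampled and *free*. A vertex is free if it is outside the closed neighborhoods of the vertices selected so far.

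**Lemma 4.** *The expected number of inliers that are free after the scan is at most $k(1-p)/p$. For any $\gamma>0$, the probability that some vertex is selected while its clique has fewer than $\gamma$ free vertices is at most $k\gamma p$.*

*Proof.* Reveal whether a vertex is sampled when it is visited. A visit to a free vertex of $C_i$ is a *trial* for $C_i$. Each trial succeeds with probability $p$, and a success leaves no free vertex in $C_i$. So the expected number of failed trials is at most $(1-p)/p$. Every vertex that is free at the end was a failed trial.

Once $C_i$ has fewer than $\gamma$ free vertices, fewer than $\gamma$ trials remain. One of them succeeds with probability at most $\gamma p$. Summing over the cliques proves both claims. ∎

### 2.4 Chernoff Bounds

**Theorem 5.** *Let $Y$ be a sum of independent 0/1 variables with $E[Y]\le M$. For $0\le t\le M$,*
$$\Pr\big[|Y-E[Y]|\ge t\big]\le2\exp(-t^2/(3M)).$$

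## 3 2-APPROXIMATION MPC ALGORITHM FOR k-CENTER WITH OUTLIERS

We first derive the main result, assuming the algorithm for finding covers that is developed in Sections 4–6 and summarized in Theorem 14.

**Algorithm 2** 2-Approximation MPC k-Center with Outliers

1. Let $\tau_1<\dots<\tau_{|\mathcal D|}$ be the values in $\mathcal D$. Set $a=0$ and $b=|\mathcal D|$, and let $S$ consist of any one point.
2. While $b>a+1$:
   - Choose $\rho$ evenly spaced indices strictly between $a$ and $b$, or all of them if there are fewer.
   - For each chosen $i$, in parallel, look for a cover of $(G_{\tau_i},k,n-z)$.
   - If some search succeeds, let $b$ be the smallest successful index and $S$ its cover.
   - If some chosen index is smaller than $b$, let $a$ be the largest such index.
3. Return $S$.

**Theorem 6.** *For any constant $\delta>0$, Algorithm 2 computes a 2-approximation to k-center with $z$ outliers in any metric space w.h.p. It uses $O(1)$ MPC rounds and $O(n/m+n^\delta(z/\sqrt m+\kappa))$ memory per machine.*

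*Proof.* Let $r^*$ be the optimal radius, and let $\tau^*\in\mathcal D$ be the largest distance within an optimal cluster. Then $\tau^*\le2r^*$. For $\tau\ge\tau^*$, the optimal clusters are cliques of $G_\tau$, so $(G_\tau,k,n-z)$ is feasible.

The loop runs $O(\log_\rho|\mathcal D|)=O(1)$ times. By Theorem 14, w.h.p. every search on a feasible instance succeeds. Thus $a=0$ or $\tau_a<\tau^*$ at all times. At the end $b=a+1$, so $\tau_b\le\tau^*\le 2r^*$. The set $S$ has at most $k$ points and covers at least $n-z$ points within radius $\tau_b$. The resource bounds are those of Theorem 14. ∎

## 4 COVERING LOOSE INSTANCES

In this section and the next, fix a feasible instance $(G,k,T)$ with $k,T\ge1$, together with a witness. Set
$$K=k\rho,\qquad \xi=T/K^6,\qquad h=TK^7 .$$

The graph may be much larger than the target, so we single out a set $H$ of at most $h$ vertices.

- If $|U|\le h$, let $H=U$ and $\theta=0$.
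- Otherwise, let $H$ consist of the $h$ vertices of largest degree, with ties broken by identifier. Let $\theta$ be the smallest degree in $H$.

In the second case, a vertex of degree at least $T$ is a cover, and we return it immediately. We may therefore assume that all degrees are below $T$ whenever $H\ne U$. In particular, $\theta<T$. Every vertex outside $H$ has degree at most $\theta$, so every clique not contained in $H$ has size at most $\theta$.

**Definition 7.** *The witness is* loose *if (a) some inlier has more than $\xi$ neighbors in $Z$, or (b) some clique $C_i$ has fewer than $\theta-\xi$ vertices. Otherwise it is* tight.

Let $X$ contain each vertex independently with probability $q=\min\{1,K^{13}/T\}$, and put $\mu(A)=|A\cap X|/q$. A set $A\subseteq U$ is *well estimated* if
$$\big|\min\{\mu(A),2T\}-\min\{|A|,2T\}\big|\le\xi/4 .$$

**Lemma 8.** *A fixed set is well estimated with probability at least $1-2e^{-K/96}$.*

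*Proof.* Assume $q<1$. If $|A|\le2T$, apply Theorem 5 with $M=2qT$ and $t=q\xi/4$. Then $t^2/(3M)=K/96$, and truncation at $2T$ does not increase the error. If $|A|>2T$, apply the same bound to a fixed subset of size $2T$, which gives $\mu(A)\ge2T-\xi/4$. ∎

Condition (a) may hold for just one vertex, which a sample would miss. We therefore let every vertex try itself as the first center.

**Algorithm 3** Loose Cover

1. For every $u\in U$ and $j\in\{0,\dots,k-1\}$, let
$$R_{u,j}=\mathrm{Best}\big(G[(X\cap H)\setminus N[u]],\,j\big),\qquad D_{u,j}=N[u]\cup(N[R_{u,j}]\cap H).$$
2. Choose the pair $(u,j)$ maximizing the *score* $\mu(D_{u,j})+(k-1-j)\theta$.
3. Return $\{u\}\cup R_{u,j}$, together with $k-1-j$ independent uniformly random vertices of $H$.

**Theorem 9.** *If the witness is loose, Algorithm 3 returns a cover with probability at least $1-4/\rho$.*

*Proof.* We first find a vertex $u^*$ and a set $J\subseteq\{2,\dots,k\}$ such that $D^*=N[u^*]\cup\bigcup_{i\in J}C_i$ satisfies
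$$|D^*|+(k-1-|J|)\theta\ \ge\ T+\xi. \tag{1}$$

*Case (a).* Let $u^*$ be an inlier with more than $\xi$ outlier neighbors, say $u^*\in C_1$. Let $J=\{i>1:C_i\subseteq H\}$. Then $D^*$ contains $C_1$, the cliques indexed by $J$, and more than $\xi$ outliers. Each of the other $k-1-|J|$ cliques has size at most $\theta$, so (1) holds.

*Case (b).* Say $|C_k|<\theta-\xi$. Since $\theta<T$, another clique is nonempty, say $C_1$. Take $u^*\in C_1$ and $J=\{1<i<k:C_i\subseteq H\}$. Each clique with index outside $J\cup\{1\}$ has size at most $\theta$, and $C_k$ is smaller by more than $\xi$. Again (1) holds.

Consider $D^*$ and all sets $N[u]\cup(N[R]\cap H)$ with $|R|\le k-1$. This family does not depend on $X$, and it has at most $(n+1)^k$ members. By Lemma 8, all of them are well estimated, except with probability $2(n+1)^ke^{-k\rho/96}\le1/\rho$.

The sets $(C_i\cap X)\setminus N[u^*]$, for $i\in J$, are cliques of the graph passed to Best for $u^*$. By Lemma 3, $\mu(D_{u^*,|J|})\ge\mu(D^*)$, except with probability $1/\rho$. Together with (1) and $\xi\le T$, this shows that the winning score is at least $T+3\xi/4$.

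Let $D=D_{u,j}$ and $\ell=k-1-j$ for the winning pair. Then $\min\{\mu(D),2T\}+\ell\theta\ge T+3\xi/4$. Since $D$ is well estimated,
$$|D|+\ell\theta\ \ge\ T+\xi/2. \tag{2}$$
If $\theta=0$, we are done.

Otherwise, let $v_1,\dots,v_\ell$ be the random vertices. Put $B_0=D$ and $B_i=B_{i-1}\cup N[v_i]$. Let $O_i=|N[v_i]\cap B_{i-1}|$ if $|B_{i-1}|<T$, and $O_i=0$ otherwise. All degrees are below $T$, so a given vertex lies in $N[v_i]$ with probability at most $T/h$. Hence $E[O_i]\le T^2/h=\xi/K$.

By Markov's inequality, $\sum_iO_i\le\xi/2$, except with probability $2/\rho$. In that event, if $|B_\ell|<T$, then (2) gives $|B_\ell|\ge|D|+\ell\theta-\sum_i O_i\ge T$, a contradiction. The output therefore covers at least $T$ vertices. ∎

## 5 COVERING TIGHT INSTANCES

A tight witness need not offer any surplus, so we now count exactly. Set
$$\beta=T/K,\qquad\gamma=T/K^3,\qquad p=\min\{1,K^2/T\}.$$

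**Algorithm 4** Tight Cover

1. Order $U$ with $H$ first, and by identifier within $H$ and within $U\setminus H$. Let $Y$ contain each vertex with probability $p$, independently of one another and of $X$.
2. Let $P_1$ be the greedy MIS of $G[Y\cap H]$ in this order.
3. Let $Y'=Y\setminus(H\cup N[P_1])$, and let $P_2$ be the set of vertices of $Y'$ with no earlier neighbor in $Y'$. The *pivots* are $P=P_1\cup P_2$.
4. Assign each $u\in N[P]$ to the first pivot in $N[u]$. The *cell* $A_w$ is the set of vertices assigned to $w$.
5. Each $u\in N[P]$ *votes* for a pivot $w\in N[u]$ maximizing $\mu(N[u]\cap A_w)$.
6. Output three sets: $S_1$, the $k$ pivots with most votes; $S_2$, the $k$ pivots with largest cells; and $Q=\{w\in P:|A_w|\ge\beta\}$. If $|P|<k$, take $S_1=S_2=P$.

The set $P$ is independent. We compare it with the scan of Section 2.3, run in the order of line 1 with sample $Y\cap I$. Let $F$ be the set of inliers that are free after the scan. Let $L$ be the set of inliers with a neighbor in $Y\cap Z$.

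**Lemma 10.** *If the witness is tight, then with probability at least $1-9/\rho$:*

1. *$P\cap I$ is the set selected by the scan;*
2. *$|L|\le\gamma/4$ and $|F|\le\beta/2$;*
3. *whenever the scan selects a vertex, its clique has at least $\gamma$ free vertices;*
4. *every set $N[u]\cap A_w$ is well estimated.*

*Proof.* Consider $v\in C_i$. If $v\in H$, call its neighbors in $Z$ *foreign*. If $v\notin H$, call all its neighbors outside $C_i$ foreign. In either case $v$ has at most $\xi$ foreign neighbors. In the first case this is the negation of (a). In the second, $|N[v]|\le\theta\le|C_i|+\xi$ by the negation of (b).

The probability that some sampled inlier has a sampled foreign neighbor is thus at most $T\xi p^2\le K^{-2}$. Suppose this does not happen. Then no edge joins $Y\cap I$ to $Y\cap Z$, so $P_1\cap I$ is exactly what the scan selects in $H$. Moreover, $Y'\cap I$ is the set of sampled inliers outside $H$ that are free at that moment. Each nonempty set $Y'\cap C_i$ is both a clique and a connected component of $G[Y']$. Line 3 and the scan both take its first vertex and no other. This proves the first claim.

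Next, $E|L|\le T\xi p\le\gamma/K$. By Lemma 4, $E|F|\le kT/K^2=\beta/\rho$. So the second claim fails with probability at most $4/K+2/\rho$. By Lemma 4 again, the third fails with probability at most $k\gamma p\le1/\rho$.

Finally, the cells do not depend on $X$. By Lemma 8, the fourth claim fails with probability at most $2n^2e^{-K/96}\le1/\rho$. ∎

A few inliers may lie in the cells of outlier pivots. When every clique has a pivot, voting corrects all of these errors.

**Lemma 11.** *Suppose that the witness is tight, the conclusions of Lemma 10 hold, and every $C_i$ contains a pivot. Then every inlier votes for an inlier.*

*Proof.* Let $u\in C_i$, and let $w$ be the pivot in $C_i$. When the scan selected $w$, at least $\gamma$ vertices of $C_i$ were free. Those outside $L$ are adjacent neither to an outlier pivot nor to an earlier inlier pivot, so they belong to $A_w$. They also belong to $N[u]$. Hence
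$$\mu(N[u]\cap A_w)\ \ge\ 3\gamma/4-\xi/4 .$$

For an outlier pivot $w'$, we have $A_{w'}\subseteq Z\cup L$. Since $u$ has at most $\xi$ outlier neighbors,
$$\mu(N[u]\cap A_{w'})\ \le\ \xi+\gamma/4+\xi/4 .$$
The first bound exceeds the second, because $\gamma=K^3\xi>3\xi$. ∎

**Theorem 12.** *If the witness is tight, then with probability at least $1-9/\rho$, one of the following holds: $S_1$ is a cover; $S_2$ is a cover; or $Q$ is an independent set of inliers with $|I\setminus N[Q]|\le T/\rho$.*

*Proof.* Assume the conclusions of Lemma 10. There are at most $k$ inlier pivots. Their cells contain every inlier outside $L\cup F$, and $|L\cup F|\le\beta$.

*Case 1: there are $k$ inlier pivots.* Every clique contains one, so by Lemma 11 they receive at least $T$ votes in total. The same is then true of $S_1$. A vertex votes once, and only for a pivot in its closed neighborhood. So $S_1$ is a cover.

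*Case 2: there are fewer than $k$ inlier pivots, and $Q$ contains an outlier $w$.* The cells of the inlier pivots, together with $A_w$, are at most $k$ disjoint cells of total size at least $(T-\beta)+\beta$. So $S_2$ is a cover.

*Case 3: there are fewer than $k$ inlier pivots, and $Q\subseteq I$.* An inlier outside $N[Q]$ lies in $L\cup F$, or in one of at most $k-1$ cells of size less than $\beta$. There are at most $k\beta=T/\rho$ such inliers. ∎

## 6 FINDING COVERS

We do not know whether the witness is loose or tight, so we try both algorithms. We also use cheaper steps when outliers are rare or the graph is small. Below, $(G,k,T)$ denotes the current residual instance, and $K=k\rho$.

**Algorithm 5** Massively Parallel Cover

Start with $S=\emptyset$, and repeat:

1. If $T\le0$, return $S$. Otherwise, if $k=0$, fail.
2. If $T>k\rho^3z$ (*thinning*), sample each vertex with probability $\min\{1,k\rho^2/T\}$. Let $Q$ be the greedy MIS of the sample in identifier order, and go to line 5.
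3. If $|U|\le K^{20}$, return $S\cup\mathrm{Best}(G,k)$.
4. Run Algorithm 3, and then Algorithm 4. As soon as either produces a cover, return its union with $S$. Otherwise take $Q$ from Algorithm 4.
5. If $|Q|>k$ or $T-|N[Q]|>T/\rho$, fail. Otherwise add $Q$ to $S$ and pass to the residual instance.

Any returned set is checked against the original instance. The algorithm also fails if a sample exceeds its size limit. The limits are $4k\rho^2$ for the thinning sample, $2K^{20}$ for $X\cap H$, $2K^9$ for $Y\cap H$, and, when $H\ne U$, $2K^{13}$ for each $A_w\cap X$.

**Theorem 13.** *Algorithm 5 stops after $O(\log_\rho n)$ iterations. On a feasible instance, it returns a cover with probability at least $1/2$.*

*Proof.* The bound on iterations is enforced by line 5. We show that an iteration on a feasible instance either returns a cover or passes line 5 with a feasible residual, except with probability $O(1/\rho)$. Since $\rho\ge c\log n$, this suffices.

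Each size limit is at least $2\rho$, and at least twice the corresponding expectation. For thinning, this uses $|U|\le2T$. For $A_w\cap X$, it uses $|A_w|<T$. By Theorem 5, some limit is exceeded with probability $O(ne^{-\rho/3})=O(1/\rho)$.

In line 2, an outlier is sampled with probability at most $zk\rho^2/T<1/\rho$. If none is, then $Q$ is the output of the scan. By Lemma 4, the scan leaves at most $T/\rho^2$ inliers free in expectation. It therefore leaves at most $T/\rho$, except with probability $1/\rho$. Lemma 2 now applies.

Line 3 is handled by Lemma 3. Line 4 is handled by Theorem 9 if the witness is loose, and by Theorem 12 and Lemma 2 if it is tight. ∎

**Theorem 14.** *Given up to $\rho$ thresholds $\tau$, a constant-round MPC algorithm finds covers for all feasible instances $(G_\tau,k,n-z)$ among them, with probability at least $1-1/n^2$. It uses $O(n/m+n^\delta(z/\sqrt m+\kappa))$ memory per machine.*

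*Proof.* Run $\lceil3\log_2n\rceil$ independent copies of Algorithm 5 per threshold, in lockstep. There are at most $\rho^2$ copies, each with $O(1)$ iterations, and the success probability follows from Theorem 13.

Every machine stores the set $S$ of every copy. It can thus recompute which of its points belong to $U$, without storing a label for each point and copy. A proposed cover is checked by broadcasting it and counting. There are two types of iteration.

*Type 1: line 2, line 3, or line 4 with $H=U$.* We broadcast, respectively, the thinning sample, the set $U$, or the sets $X$ and $Y$. If line 2 does not apply, then $|U|=T+z\le2k\rho^3z$. If line 4 is reached, then also $K^{20}<|U|$. In all three cases, the broadcast therefore has size $O(\kappa\rho^{20})$.

Every machine can now compute the greedy MIS. In line 4, it also computes the cells of the points of $X$. It then processes its own points one at a time, computing their scores, cells, and votes. It remains to aggregate the best score with its solution, and two counters per pivot.

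*Type 2: line 4 with $H\ne U$.* Here $|U|>h\ge2T$, so $|U|<2z$. Altogether, the copies of this type involve at most $2\rho^2z$ points. Let $g=\lfloor\sqrt m\rfloor$. Using prefix sums, split these points into $g$ blocks of size $O(\rho^2z/g+1)$. Arrange $g^2$ machines in a grid, and give blocks $i$ and $j$ to machine $(i,j)$. Each point leaves its original machine once, and is then replicated along its row and column.

By aggregating along rows, every vertex can compute the sum or minimum of a one-word label over its closed neighborhood. A constant number of such steps gives the degrees, the values $\mu(N[u])$, the set $P_2$, the cell assignment, and the cell sizes. Once the votes are cast, it also gives their totals.

Sorting gives $H$, $\theta$, $S_1$, and $S_2$, and lets us draw uniform vertices of $H$ by rank. We broadcast $X\cap H$ and $Y\cap H$, which have size $O(K^{20})=O(\kappa\rho^{20})$. Then $P_1$ is computed locally. So are the scores, since
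$$\mu(D_{u,j})=\mu(N[u])+\big|(N[R_{u,j}]\cap X\cap H)\setminus N[u]\big|/q .$$

To cast the votes, form a group consisting of $w$ and $A_w\cap X$ for each pivot $w$. A group has $O(K^{13})$ records, and all groups together have $O(z)$. By sorting and prefix sums, pack the groups, without splitting any, into $g$ bundles of size $O(z/g+K^{13})$. Send bundle $j$ to column $j$. Machine $(i,j)$ finds the best pivot in bundle $j$ for each vertex of block $i$, and the results are combined along rows.

Accounting for the $\rho^2$ copies and the $\rho$-ary trees, the memory beyond the input is $O(\rho^{23}\kappa+\rho^5z/\sqrt m)$. ∎

## 7 OTHER APPLICATIONS OF COVERS

### 7.1 A Fast Sequential 2-Approximation

**Theorem 15.** *A 2-approximation to k-center with $z$ outliers can be computed w.h.p. in $\tilde O(nk+z^2+k^{O(1)})$ time, given a constant-time distance oracle.*

*Proof.* Run Algorithms 2 and 5 with $\rho=\lceil c\log n\rceil$ and $O(\log n)$ repetitions per threshold. The total number of iterations is polylogarithmic. A thinning step takes $O(nk)$ time, if we stop as soon as $|Q|>k$. Checking a solution also takes $O(nk)$ time.

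In every other iteration, $|U|\le2k\rho^3z$. The computations on the small samples take $K^{O(1)}$ time per vertex. We examine all pairs of $U$ only when $|U|\le K^{20}$ or $|U|<2z$. The iteration therefore takes $zK^{O(1)}+\tilde O(z^2)$ time. This is $\tilde O(z^2)+K^{O(1)}$, since $xy\le x^2+y^2$. ∎

Any finite factor requires $\Omega(nk)$ distance evaluations, already without outliers [2]. It requires $\Omega(z^2)$ evaluations by Theorem 17 below.

### 7.2 An MPC Algorithm for k-Supplier with Outliers

In this problem, the $n$ points are divided into customers and suppliers. We must open at most $k$ suppliers and serve all but $z$ customers within the smallest radius. A factor below 3 is NP-hard, even for $z=0$ [14].

**Theorem 16.** *A 3-approximation to k-supplier with $z$ outliers can be computed w.h.p. in $O(1)$ MPC rounds, with $O(n^\delta(n/m+\sqrt{kzn/m}+\kappa))$ memory per machine.*

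*Proof.* Search over $r\in\mathcal D$ as in Algorithm 2. Call a customer *eligible* if it has a supplier within distance $r$. If $r$ is at least the optimum, the graph $G_{2r}$ on the customers has a witness consisting of eligible customers.

Run Algorithm 5 with one change. The first time the condition of line 2 fails, delete the ineligible vertices from $U$, reduce $z$ accordingly (failing if it becomes negative), and restart the iteration. The deletion preserves the witness. In the event analyzed in Theorem 13, all vertices chosen earlier are inliers, so the resulting cover is eligible. Opening the nearest supplier of each of its vertices gives radius at most $3r$, which we verify before accepting $r$.

At the time of deletion, $|U|\le2k\rho^3z$. To test eligibility, split $U$ into $a=\lceil\sqrt{m|U|/n}\,\rceil$ blocks and the suppliers into $\lfloor m/a\rfloor$ blocks. Give each pair of blocks to one machine. Each block has $O(1+n/m+\sqrt{|U|n/m})$ points. The memory bound follows as in Theorem 14. ∎

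## 8 LOWER BOUNDS

The following bounds use standard planted instances. They count distance evaluations, and they allow unlimited computation. By Yao's principle, it suffices to consider deterministic algorithms on random inputs.

**Theorem 17.** *Let $k\ge2$, $z\ge4$, $n\ge2k+z$, and $\alpha\ge1$. Any algorithm that finds an $\alpha$-approximation with probability at least $2/3$ evaluates $\Omega(z^2)$ distances.*

*Proof.* Divide $n-z-2$ points into $k-1$ classes of size at least two. Among the other $z+2$ points, a uniformly random pair forms one class, and the rest are singletons. Distances are 1 within a class and $\alpha+1$ between classes.

An $\alpha$-approximation must put one center in each of the $k$ classes that are not singletons. It thus has exactly one center among the last $z+2$ points, and that center is in the hidden pair.

Consider an algorithm making at most $t$ evaluations, and answer $\alpha+1$ whenever it compares two of these points. This run is the true one unless the hidden pair is among the pairs evaluated. Its output is correct for at most $z+1$ pairs. Hence $2/3\le(t+z+1)/\binom{z+2}{2}$, which gives $t\ge\frac13\binom{z+2}{2}$. ∎

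**Theorem 18.** *Let $k+z\le n/2$. Any algorithm that achieves a factor below 2 with probability at least $2/3$ evaluates $\Omega(n^2)$ distances.*

*Proof.* All nonzero distances will be 1 or 2, so the triangle inequality holds. Put $k+z-1$ points at distance 2 from all others. Divide the rest into $A$ and $B$, with $N=|A|\le|B|\le N+1$.

Points of $B$ are at distance 2 from one another. Each $a\in A$ is at distance 2 from an independent, uniformly random *partner* in $B$. All other distances are 1. Finally, choose $a^*\in A$ uniformly, and reset the distance to its partner to 1.

The optimum is 1. In a solution of radius below 2, each of the first $k+z-1$ points is a center or an outlier. So a single center must cover $A\cup B$, and it can only be $a^*$.

Take an algorithm making at most $N^2/16$ evaluations, and run it on the metric before the reset. At most $N/4$ points of $A$ are compared with more than $N/4$ points of $B$. For each $a$, its partner is found within its first $N/4$ comparisons with probability at most $1/4$. So at most $N/2$ partners are found in expectation.

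If the partner of $a^*$ is not found, the reset does not change the run. That run is independent of $a^*$, and identifies it with probability at most $1/N$. The success probability is therefore at most $1/2+1/N<2/3$. ∎

A machine with $s$ words of memory evaluates $O(s^2)$ distinct distances per round. This gives the following.

**Corollary 19.** *Under the respective hypotheses of Theorems 17 and 18, a constant-round MPC algorithm needs local memory $\Omega(n/m+z/\sqrt m)$ for any finite factor, and $\Omega(n/\sqrt m)$ for any factor below 2.*

## 9 CONCLUSION

Outliers do not prevent constant-round MPC algorithms from matching the optimal sequential factors for k-center and k-supplier. For k-center with $k=n^{o(1)}$, they cost essentially $z/\sqrt m$ words per machine, and this cost is unavoidable. The main question left open is whether $\kappa$ can be replaced by $k$. Our analysis needs the gain from a single center to exceed the sampling error of a whole solution, and this is the source of the polynomial dependence on $k$.
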